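\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
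\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\textnormal{Regret}}
\newcommand{\gap}{\textnormal{gap}}

\begin{document}

\title{Reinforcement Learning with Near-Optimal Gap-Dependent Regret\\ and Logarithmic Policy Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gap-dependent regret in episodic Reinforcement Learning (RL) with general function approximation. Let $H$ be the horizon, $\Delta\le 1$ the minimum sub-optimality gap, and $d_E$ and $\cN$ the eluder dimension and covering number of the class. In both the model-free and the model-based setting, we give an algorithm whose regret over an \emph{infinite} run is $\widetilde O(H^3d_E\log\cN/\Delta)$ with high probability. It does not know $\Delta$, and it changes its policy $O(Hd_E\log H\log K)$ times in $K$ episodes. This improves the regret bounds of Velegkas, Yang and Karbasi by a factor of $H^2d_E$ and removes their dependence on $K$ and on the covering number of the state-action space. We prove a lower bound that matches ours up to logarithmic factors whenever $\log\cN\lesssim d_E$, which settles their question about the optimal power of $H$. For linear MDPs of dimension $D$ the rate is $\widetilde\Theta(H^3D^2/\Delta)$. The best previous upper bound had an additional term $H^5D^6$, and the best lower bound for arbitrary algorithms was smaller by a factor of $D$. Our results are statistical: we do not claim computational efficiency.
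\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent learns to control an unknown environment by interacting with it. When there are too many states to visit, the agent has to generalize, and the usual way to do so is \emph{function approximation}: either the value functions or the transition kernel are assumed to lie in a known class. If this class has small \emph{eluder dimension} \citep{russo2013}, then regret of order $\sqrt K$ over $K$ episodes is achievable \citep{ayoub2020,wang2020}.

Much smaller regret is possible when every sub-optimal action loses at least $\Delta>0$. \citet{velegkas2022} showed this for general classes, with algorithms that also change their policy rarely. With $T=KH$, their regret bounds are of order
\begin{equation}\label{eq:old}
\frac{H^5d_E^2\,\log\cN\,\log\cN_{\cS\times\cA}\,\log^4T}{\Delta}\quad\text{(model-free)},
\qquad
\frac{H^5d_E^2\,\log\cN\,\log T}{\Delta}\quad\text{(model-based)}.
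\end{equation}
Here $d_E$ is the eluder dimension, and $\cN$ and $\cN_{\cS\times\cA}$ are covering numbers of the class and of the state-action space. They asked for the optimal dependence on $H$. The later progress on this question that we know of is confined to tabular and linear models. For linear MDPs of dimension $D$, \citet{zhang2026} prove the upper bound $\widetilde O(H^3D^2/\Delta+H^5D^6)$ and the lower bound $\Omega(H^3D\log K/\Delta)$. Thus, the following question is open even in the linear case:

\emph{What is the optimal gap-dependent regret with function approximation, and can it be attained with few policy switches?}

We answer this question up to logarithmic factors. Under the assumptions of \citet{velegkas2022}, and without any cover of the state-action space, we obtain regret
\begin{equation}\label{eq:new}
\widetilde O\left(\frac{H^3d_E\log\cN}{\min\{\Delta,1\}}\right)\quad\text{(model-free)},
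\qquad
\widetilde O\left(\frac{H^3d_E\log\cN}{\Delta}\right)\quad\text{(model-based)}.
\end{equation}
These bounds hold with high probability for all $K$ at once. Neither the hidden logarithms nor the scales at which $d_E$ and $\cN$ are evaluated depend on $K$. Since $\Delta\le H$, they improve on \eqref{eq:old} for every value of the gap. The switching cost is $O(Hd_E\log H\log K)$ and involves no covering number.

We also show that every algorithm incurs regret $\widetilde\Omega(H^3d_E\log\cN/\Delta)$ on some class with these parameters, throughout the range $\log\cN\lesssim d_E$. For linear MDPs and linear mixture MDPs the lower bound is $\Omega(H^3D^2/\Delta)$. Together with the lower bound of \citet{zhang2026}, our results identify the minimax expected regret of linear MDPs, for $\Delta\le1$ and large $K$, as
\[
\frac{H^3D\,(D+\log K)}{\Delta},
\]
up to a factor $O(\log^3(DH/\Delta))$ that does not depend on $K$.

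There are two limitations. Our model-free algorithm keeps a confidence set for every candidate value function, and we do not know how to implement it efficiently. The algorithms behind the earlier bounds above are efficient, or efficient given a regression oracle. Also, for $\Delta>1$ our model-free upper bound exceeds the lower bound by a factor of $\Delta$.

\subsection{Related Work}

{\noindent\bf Gap-dependent regret in tabular RL.}
\citet{simchowitz2019} introduced the clipping of small errors as a route to logarithmic regret. \citet{dann2021} refined it and localized the regret at the first sub-optimal action of an episode. \citet{chen2025} obtained sharp variance-aware bounds with clipping thresholds that scale with the variance. We use all three ideas, as well as the total variance argument of \citet{azar2017}.

{\noindent\bf Gap-dependent regret with linear function approximation.}
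\citet{he2021log} proved regret $\widetilde O(H^5D^3/\Delta)$ for linear MDPs and $\widetilde O(H^5D^2/\Delta)$ for linear mixture MDPs. \citet{zhang2024} made the first bound independent of $K$ with high probability. Apart from \citet{velegkas2022}, the work closest to ours is \citet{zhang2026}, which analyzes the LSVI-UCB++ algorithm of \citet{he2023}. Besides the two bounds quoted above, it proves a lower bound $\Omega(H^3D^2/\Delta)$ for a class of algorithms that use ellipsoidal bonuses. Our lower bound places no restriction on the algorithm.

{\noindent\bf RL with general function approximation.}
\citet{zanette2020} and \citet{jin2021} avoid covering a class of bonuses by keeping all sequences of Q-functions that fit the data, and they are optimistic only at the initial state. Our version spaces are of the same kind, but we act greedily with respect to their pointwise supremum. Variance-aware regression gives sharp $\sqrt K$ rates in the model-based setting \citep{zhou2021,zhou2022,huang2024} and in the model-free setting \citep{agarwal2023,he2023,zhao2024}; see also \citet{zhao2026} for variance-aware bounds in linear MDPs. From this literature we take the regression on squared values, the inflation of the variance by the uncertainty, and the comparison of upper and lower value estimates.

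{\noindent\bf Multi-level algorithms.}
Sorting samples by confidence width goes back to \citet{auer2002}. It has been used to obtain guarantees that do not depend on $K$ for linear MDPs \citep{he2021pac,zhang2024} and for model classes of bounded eluder dimension \citep{wu2023}. Sorting samples by variance appears in \citet{zhang2021} and \citet{zhao2023}. We sort by both quantities.

{\noindent\bf RL with limited adaptivity.}
\citet{kong2021} and \citet{velegkas2022} control the switching cost by sub-sampling, which gives $\widetilde O(Hd_E\log\cN)$ switches. \citet{xiong2023} and \citet{zhao2024} obtain $\widetilde O(H)$ times an eluder-type dimension, together with $\sqrt K$ regret, and \citet{zhao2024} prove a nearly matching lower bound. Our switching cost is of this order. What is new is the regret that accompanies it.

\section{Preliminaries}

This section fixes the model and the two sets of assumptions.

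\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|f\|_\infty$ for the supremum norm, and $\one[\cdot]$ for an indicator. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. As is customary, we take for granted the measurability of the suprema that appear.

\subsection{Episodic Markov Decision Processes}
An MDP has a state space $\cS$, a finite action space $\cA$, a horizon $H$, transition kernels $P_h$, and deterministic rewards $r_h:\cS\times\cA\to[0,1]$, for $h\in[H]$. We abbreviate $z=(s,a)$. Let $\cV$ be the set of measurable functions $\cS\to[0,H]$. For $V\in\cV$, put
\[
P_hV(z)=\E_{s'\sim P_h(\cdot|z)}V(s'),\qquad
\Var_hV=P_h(V^2)-(P_hV)^2,\qquad
\cT_hV=r_h+P_hV.
\]
The value of a policy $\pi=\{\pi_h:\cS\to\cA\}$ is given by $V^\pi_{H+1}=0$ and $V_h^\pi(s)=\cT_hV^\pi_{h+1}(s,\pi_h(s))$. The optimal values are given by $V^*_{H+1}=0$, $Q_h^*=\cT_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$.

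In episode $k$ the learner chooses a policy $\pi^k$ and follows it from an initial state $s_1^k$, which may be fixed or may depend on the past. It observes the pairs $z_h^k=(s_h^k,a_h^k)$, their rewards, and the final state. We set $T=KH$ and
\[
\reg(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).
\]

\begin{definition}
The gap of $(s,a)$ at step $h$ is $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The infimum of the positive gaps is denoted by $\gap_{\min}$.
\end{definition}

Subtracting the two recursions above and unrolling gives the standard identity
\begin{equation}\label{eq:pdl}
V_h^*(s)-V_h^\pi(s)=\E^\pi\Big[\sum_{i=h}^H\gap_i(z_i)\,\Big|\,s_h=s\Big].
\end{equation}

\subsection{Model-Free Assumption}

\begin{assumption}[Bellman Operator Assumption]\label{as:free}
The learner knows classes $\cF_h$ of functions $\cS\times\cA\to[0,H+1]$ such that $\cT_hV\in\cF_h$ for all $V\in\cV$ and $h\in[H]$.
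\end{assumption}

This is the assumption of \citet{wang2020} and \citet{velegkas2022}, except that we let the class vary with $h$. The rewards need not be known.

\subsection{Model-Based Assumption}

\begin{assumption}[Known Transition Model Family]\label{as:based}
The learner knows the rewards, and it knows families $\cP_h$ of kernels such that $P_h\in\cP_h$ for all $h\in[H]$.
\end{assumption}

Following \citet{ayoub2020}, in this setting $\cF_h$ denotes the class of functions $(z,V)\mapsto\int V\,dP(\cdot|z)$ on $\cS\times\cA\times\cV$, where $P$ ranges over $\cP_h$. If $\cP_h$ contains signed kernels that are not probability kernels, we delete them. This keeps the true model and cannot increase the complexity measures below. The functions in $\cF_h$ then take values in $[0,H]$.

\subsection{Complexity Measures: Eluder Dimension and Covering Number}

\begin{definition}[\citealp{russo2013}]
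A point $x$ is $\eps$-independent of $x_1,\dots,x_n$ with respect to $\cF$ if some $f,f'\in\cF$ satisfy $\sum_i(f-f')^2(x_i)\le\eps^2$ and $|f(x)-f'(x)|>\eps$. The eluder dimension $\dim_E(\cF,\eps)$ is the largest length of a sequence in which, for some $\eps'\ge\eps$, each point is $\eps'$-independent of the earlier ones.
\end{definition}

Let $d(\eps)=\max\{1,\max_h\dim_E(\cF_h,\eps)\}$. Let $\cN(\eps)$ be the least integer such that each $\cF_h$ can be covered by that many $\|\cdot\|_\infty$-balls of radius $\eps$, with arbitrary centers. Both functions are non-increasing, and we assume that they are finite. Any non-increasing upper bounds may be used in their place.

A \emph{linear MDP} of dimension $D$ has $P_h(\cdot|z)=\langle\phi(z),\mu_h(\cdot)\rangle$ for a known map $\phi$ into $\R^D$, and its rewards are either known or linear in $\phi$. A \emph{linear mixture MDP} of dimension $D$ has known rewards, and each $P_h$ lies in the span of $D$ known signed kernels. These models satisfy Assumptions~\ref{as:free} and~\ref{as:based}, respectively, with $d(\eps)$ and $\log\cN(\eps)$ both $O(D\log(2DH/\eps))$ (Appendix~\ref{app:linear}).

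\subsection{Switching Cost}
The switching cost over $K$ episodes is $N_{\textnormal{switch}}(K)=\sum_{k=1}^{K-1}\one[\pi^k\ne\pi^{k+1}]$.

\section{Overview of the Algorithms and Main Results}

Algorithm~\ref{alg:main} handles both settings. It maintains confidence sets that only shrink, and it has three components:
\begin{itemize}
\item A planner turns the confidence sets into a policy that is optimistic at every state.
\item Each observed transition is stored in a \emph{bucket}, chosen according to its confidence width and an upper bound on its variance.
\item Whenever a bucket completes a block of new records, a least-squares test on that bucket removes candidates. The policy can change only after such a test.
\end{itemize}

\paragraph{Widths and variances.}
For each step $h$, the planner produces a set $\cW_{h+1}\subseteq\cV$ of candidate value functions. The \emph{active targets} at step $h$ are
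\[
\cU_h=\{V,\ V^2/H:\ V\in\cW_{h+1}\}\subseteq\cV.
\]
For each $U\in\cU_h$, the confidence sets give a set $I_h(z,U)\subseteq\R$ of predictions for $P_hU(z)$. We define
\begin{equation}\label{eq:bv}
\begin{aligned}
b_h(z)&=\sup_{U\in\cU_h}\operatorname{diam}I_h(z,U),\\
\hat v_h(z)&=\sup\big\{Hy_2-y_1^2:\ V\in\cW_{h+1},\ y_1\in I_h(z,V),\ y_2\in I_h(z,V^2/H)\big\},\\
v_h(z)&=\min\big\{H^2,\ \max\{H,\ Hb_h(z),\ \hat v_h(z)\}\big\}.
\end{aligned}
\end{equation}
In both settings $b_h\le H+1\le2H$. A superscript $k$ denotes the version of an object that is in force during episode $k$.

\paragraph{Parameters.}
Fix a failure probability $\delta\in(0,1)$. For $\eps\in(0,H]$, let
\[
\rho(\eps)=\frac{\eps^2}{800H\,d(\eps)},\qquad
\beta(\eps)=\log\frac{8H^2\,\log_2^2(2H/\eps)\;\cN(\rho(\eps))^3}{\delta}.
\]
Buckets are indexed by triples $(h,\ell,j)$ of integers with $h\in[H]$, $\ell\ge0$ and $0\le j\le J=\lceil\log_2H\rceil$. A bucket has width level $\eps_\ell=2^{-\ell}H$ and variance level $\nu_j=2^jH$. Its block size and test threshold are
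\[
m_{\ell,j}=\left\lceil\frac{72\,\nu_j\,\beta(\eps_\ell)}{\eps_\ell^2}\right\rceil,\qquad
\Gamma_{\ell,j}(n)=\eps_\ell^2\Big(m_{\ell,j}+\frac{n}{32\,d(\eps_\ell)}\Big).
\]
Our bounds are stated in terms of the complexity parameter
\[
d_\cF(\eta)=d\Big(\frac{\eta}{192H}\Big)\cdot\beta\Big(\frac{\eta}{192H}\Big),\qquad\eta\in(0,H],
\]
which is essentially the eluder dimension times the log-covering number.

\begin{algorithm}[ht]
\caption{{\sf Bucketed Optimistic Elimination (with parameter $\delta$)}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with empty buckets, and set every confidence set of step $h$ to $\cF_h$
\FOR{$k=1,2,\dots$}
\STATE Obtain $\pi^k$ from the planner, breaking ties by a fixed rule, and play it
\FOR{each $h\in[H]$ with $b_h^k(z_h^k)>0$}
\STATE Let $\ell$ satisfy $\eps_\ell<b_h^k(z_h^k)\le2\eps_\ell$, and let $j$ be minimal with $v_h^k(z_h^k)\le\nu_j$
\STATE Add the record of step $h$ to bucket $(h,\ell,j)$, and let $n$ be the new size of the bucket
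\IF{$m_{\ell,j}$ divides $n$}
\STATE For each confidence set $\cG$ of step $h$ that is active in episode $k$, with loss $\cL$ on this bucket:
\STATE \qquad$\cG\leftarrow\{g\in\cG:\ \cL(g)\le\inf_{g'\in\cG}\cL(g')+\Gamma_{\ell,j}(n)\}$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A test never empties a confidence set, because $\Gamma_{\ell,j}(n)>0$. It remains to specify the confidence sets, the planner, the records and the loss in each setting.

\subsection{Model-Free Setting}

For every $U\in\cV$ we keep a confidence set $\cG_h(U)\subseteq\cF_h$ for the backup $\cT_hU$. This set is active when $U\in\cU_h$. The record of step $h$ in episode $k$ is $(z_h^k,r_h(z_h^k),s_{h+1}^k)$. On records $(z_i,r_i,s_i')_{i\le n}$, the loss attached to $\cG_h(U)$ is
\[
\cL_U(g)=\sum_{i=1}^n\big(g(z_i)-r_i-U(s_i')\big)^2.
\]
The planner is Algorithm~\ref{alg:free}. There $V_f$ denotes the function $\max_af(\cdot,a)$ truncated to $[0,H]$. The learner evaluates \eqref{eq:bv} only at pairs that it has just visited, so it knows the reward that appears in $I_h$.

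\begin{algorithm}[ht]
\caption{{\sf Model-Free Planner}}\label{alg:free}
\begin{algorithmic}[1]
\STATE $\cW_{H+1}\leftarrow\{0\}$
\FOR{$h=H,\dots,1$}
\STATE $\cQ_h\leftarrow\bigcup_{V\in\cW_{h+1}}\cG_h(V)$ \ and \ $\cW_h\leftarrow\{V_f:f\in\cQ_h\}$
\STATE $\pi_h(s)\leftarrow\arg\max_{a}\sup_{f\in\cQ_h}f(s,a)$
\STATE $I_h(z,U)\leftarrow\{g(z)-r_h(z):g\in\cG_h(U)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The policy is greedy for the upper envelope of $\cQ_h$. This envelope may be a very complicated function, but it is never a regression target. Each target is built from a single element of $\cF_{h+1}$, so a cover of the function classes suffices for the analysis.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:free}, run Algorithm~\ref{alg:main} with the model-free planner. For each $\eta\in(0,1]$, with probability at least $1-\delta$, the following hold for all $K\ge1$:
\begin{align}
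\reg(K)&\le\frac{C\,H^3\log(2H)\,d_\cF(\eta)}{\eta}+\eta K\cdot\one[\eta>\gap_{\min}],\label{eq:regret}\\
N_{\textnormal{switch}}(K)&\le C\,H\,d(1/T)\,\log(2H)\,\log(2K).\label{eq:switch}
\end{align}
\end{theorem}

The algorithm does not depend on $\eta$. If $\gap_{\min}>0$, the choice $\eta=\min\{\gap_{\min},1\}$ removes the last term of \eqref{eq:regret} and gives the first bound in \eqref{eq:new}. Balancing the two terms gives a guarantee that needs no gap. For linear MDPs it is $\widetilde O(D\sqrt{H^3K}+H^3D^2)$, whose leading term is the minimax rate \citep{zhou2021}.

\begin{remark}
If the learner knows a number $0<\eta\le\min\{\gap_{\min},1\}$, it can discard all records with $\eps_\ell\le\eta/(192H)$. The proof of \eqref{eq:regret} for this $\eta$ does not use those buckets. By Lemma~\ref{lem:good}, the number of switches over an infinite run is then at most $CH\,d(\eta/(192H))\log(2H)\log(2H/\eta)$.
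\end{remark}

\subsection{Model-Based Setting}

Here each step has one confidence set $\cG_h\subseteq\cF_h$, which is always active. The planner is Algorithm~\ref{alg:based}, so $\cU_h^k$ has at most two elements. The record of step $h$ in episode $k$ is $(z_h^k,U,s_{h+1}^k)$, where $U\in\cU_h^k$ attains the supremum in $b_h^k(z_h^k)$, with ties broken by a fixed rule. The loss on records $(z_i,U_i,s_i')_{i\le n}$ is
\[
\cL(g)=\sum_{i=1}^n\big(g(z_i,U_i)-U_i(s_i')\big)^2.
\]

\begin{algorithm}[ht]
\caption{{\sf Model-Based Planner}}\label{alg:based}
\begin{algorithmic}[1]
\STATE $\overline V_{H+1}\leftarrow0$
\FOR{$h=H,\dots,1$}
\STATE $\overline Q_h(z)\leftarrow r_h(z)+\sup_{g\in\cG_h}g(z,\overline V_{h+1})$
\STATE $\overline V_h(s)\leftarrow\max_a\overline Q_h(s,a)$ \ and \ $\pi_h(s)\leftarrow\arg\max_a\overline Q_h(s,a)$
\STATE $\cW_{h+1}\leftarrow\{\overline V_{h+1}\}$ \ and \ $I_h(z,U)\leftarrow\{g(z,U):g\in\cG_h\}$
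\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:based}
Under Assumption~\ref{as:based}, run Algorithm~\ref{alg:main} with the model-based planner. For each $\eta\in(0,H]$, with probability at least $1-\delta$, the bounds \eqref{eq:regret} and \eqref{eq:switch} hold for all $K\ge1$.
\end{theorem}

\subsection{Lower Bound}

In the next theorem, $D$ plays the role of the eluder dimension and $M$ that of the log-covering number.

\begin{theorem}\label{thm:lower}
Let $H\ge4$ and $0<\Delta\le H/64$, and let $M\ge1$ and $D\ge2^{26}M$ be integers. There is a finite family of MDPs, each with $\gap_{\min}\in[\Delta,8\Delta]$, that has the following properties.
\begin{enumerate}
\item Its members are linear MDPs, and also linear mixture MDPs, of dimension at most $D$. They share their features, rewards and initial state.
\item Each of Assumptions~\ref{as:free} and~\ref{as:based} holds for the whole family with classes such that, for $\eps\le H$,
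\[
d(\eps)\le CD\log(2DH/\eps),\qquad\log\cN(\eps)\le C\big(M\log^2D+\log(2H/\eps)\big).
\]
\item For every algorithm and every $K\ge H^3DM/\Delta^2$, some member of the family has
\[
\E[\reg(K)]\ge c\,\frac{H^3DM}{\Delta}.
\]
\end{enumerate}
\end{theorem}

Take $K=\lceil H^3DM/\Delta^2\rceil$ and $\delta=1/T$. On this family, Theorem~\ref{thm:based} then bounds the expected regret by $H^3DM/\Delta$ times a polynomial in $\log(DH^2/\Delta)$. So does Theorem~\ref{thm:free} if $\Delta\le1$. Hence \eqref{eq:new} is tight in all four parameters simultaneously. The choice $M=\lfloor2^{-26}D\rfloor$ gives the lower bound $\Omega(H^3D^2/\Delta)$ for both linear models.

\begin{corollary}\label{cor:linear}
Let $D\ge7$, $H\ge64$, $\Delta\in(0,1]$ and $K\ge(DH^3/\Delta^2)^2$. The minimax expected regret $\mathfrak R$ over linear MDPs of dimension $D$ with $\gap_{\min}\ge\Delta$ satisfies
\[
c\,\frac{H^3D(D+\log K)}{\Delta}\ \le\ \mathfrak R\ \le\ C\,\frac{H^3D(D+\log K)}{\Delta}\,\log^3\frac{DH}{\Delta}.
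\]
\end{corollary}

The $\log K$ term of the lower bound is due to \citet{zhang2026}.

\section{Proof Sketch of Main Results}

We outline the model-free upper bound and the lower bound. Complete proofs of the three theorems are in Appendices~\ref{app:free}, \ref{app:based} and~\ref{app:lower}.

The first step is to bound the size of a bucket with levels $(\eps,\nu)$. A target that is active now was active whenever a record entered the bucket. Its variance is therefore $O(\nu)$ on all of those records, and Bernstein's inequality gives a squared confidence radius of order $\nu\beta$. The eluder argument then shows that the bucket never holds more than $O(d\beta\nu/\eps^2)$ records. This is $O(d)$ blocks, which bounds the switching cost.

Next, set $\lambda\asymp\eta/H^2$ and call a width \emph{large} if $b_h>\lambda v_h$. The widths in one bucket sum to $O(d\beta\nu/\eps)$, and large widths have $\eps\gtrsim\lambda\nu$. For a fixed step and variance level, the large widths therefore form a geometric series with sum $O(d\beta/\lambda)$, whatever the value of $\nu$. Their total over an infinite run is $O(H^3\log(2H)\,d\beta/\eta)$.

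It remains to show that the other widths do no harm. Let $w_h$ be the distance between the upper and lower envelopes of $\cW_h\cup\{V_h^\pi\}$. Along the greedy policy,
\[
w_h\le P_hw_{h+1}+2b_h,\qquad v_h\lesssim H+Hb_h+\Var_hV_{h+1}^*+HP_hw_{h+1}.
\]
The last term is the price of a variance bound that is valid for all candidates. After multiplication by $\lambda$, it only changes the coefficient of $P_hw_{h+1}$ in the first inequality to $1+O(1/H)$. This is why our bound has no additional lower-order term. The variances of $V^*$ sum to at most $H^2$, so the widths that are not large contribute at most $\eta/2$ to $w_h$. At the first sub-optimal action of an episode, $w_h\ge\gap_{\min}\ge\eta$. Hence the large widths pay for all of the regret.

For the lower bound, we embed $\Theta(H)$ independent bandit problems, each with reward scale $\Theta(H)$, in one MDP. The usual hypercube construction is not suitable, because its neighboring actions have a gap $D$ times smaller than the typical gap. We take the actions to be the words of an error-correcting code, so that all gaps are comparable. The coordinates of the unknown word are then dependent, and we replace the coordinate-wise testing argument by a counting argument.

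\section{Conclusion}

For gaps at most one, and $\log\cN\lesssim d_E$, the optimal gap-dependent regret with general function approximation is $H^3d_E\log\cN/\gap_{\min}$ up to logarithmic factors. It can be attained with logarithmically many policy switches. We leave open whether an oracle-efficient algorithm can achieve Theorem~\ref{thm:free}, and whether that theorem extends to all $\eta\le H$.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2023)]{agarwal2023} A.~Agarwal, Y.~Jin and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
\bibitem[Auer(2002)]{auer2002} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Ayoub et~al.(2020)]{ayoub2020} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~F. Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
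\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Chen et~al.(2025)]{chen2025} S.~Chen, R.~Zhou, Z.~Zhang, M.~Fazel and S.~S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. \emph{NeurIPS}, 2025.
\bibitem[Dann et~al.(2021)]{dann2021} C.~Dann, T.~V. Marinov, M.~Mohri and J.~Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Domingues et~al.(2021)]{domingues2021} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[He et~al.(2021a)]{he2021log} J.~He, D.~Zhou and Q.~Gu. Logarithmic regret for reinforcement learning with linear function approximation. \emph{ICML}, 2021.
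\bibitem[He et~al.(2021b)]{he2021pac} J.~He, D.~Zhou and Q.~Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. \emph{NeurIPS}, 2021.
\bibitem[He et~al.(2023)]{he2023} J.~He, H.~Zhao, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem[Huang et~al.(2024)]{huang2024} J.~Huang, H.~Zhong, L.~Wang and L.~F. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. \emph{AISTATS}, 2024.
\bibitem[Jin et~al.(2021)]{jin2021} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem[Kong et~al.(2021)]{kong2021} D.~Kong, R.~Salakhutdinov, R.~Wang and L.~F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
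\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Pisier(1981)]{pisier1981} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.
\bibitem[Velegkas et~al.(2022)]{velegkas2022} G.~Velegkas, Z.~Yang and A.~Karbasi. The best of both worlds: Reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491, 2022.
\bibitem[Wang et~al.(2020)]{wang2020} R.~Wang, R.~Salakhutdinov and L.~F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.
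\bibitem[Wu et~al.(2023)]{wu2023} Y.~Wu, J.~He and Q.~Gu. Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350, 2023.
\bibitem[Xiong et~al.(2023)]{xiong2023} N.~Xiong, Z.~Wang and Z.~Yang. A general framework for sequential decision-making under adaptivity constraints. Preprint, 2023.
\bibitem[Yang and Barron(1999)]{yang1999} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\bibitem[Zhang et~al.(2021)]{zhang2021} Z.~Zhang, J.~Yang, X.~Ji and S.~S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2024)]{zhang2024} W.~Zhang, Z.~Fan, J.~He and Q.~Gu. Achieving constant regret in linear Markov decision processes. \emph{NeurIPS}, 2024.
\bibitem[Zhang et~al.(2026)]{zhang2026} H.~Zhang, Z.~Zheng and L.~Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
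\bibitem[Zhao et~al.(2023)]{zhao2023} H.~Zhao, D.~Zhou, J.~He and Q.~Gu. Optimal online generalized linear regression with stochastic noise and its application to heteroscedastic bandits. \emph{ICML}, 2023.
\bibitem[Zhao et~al.(2024)]{zhao2024} H.~Zhao, J.~He and Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. \emph{NeurIPS}, 2024.
\bibitem[Zhao et~al.(2026)]{zhao2026} Q.~Zhao, Q.~Di, J.~He, H.~Zhao, K.~Ji and Q.~Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
\bibitem[Zhou and Gu(2022)]{zhou2022} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
\bibitem[Zhou et~al.(2021)]{zhou2021} D.~Zhou, Q.~Gu and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
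\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

We derive the theorem from three lemmas, which are proved in Appendix~\ref{app:free-support}. Fix $\eta$ and define
\[
\lambda=\frac{\eta}{48H^2},\qquad
\tilde b_h^k=b_h^k\cdot\one[b_h^k>\lambda v_h^k],\qquad
B_h^k(s)=\E^{\pi^k}\Big[\sum_{i=h}^H\tilde b_i^k(z_i)\,\Big|\,s_h=s\Big].
\]
The expectation is over a fresh trajectory, with $\pi^k$ and $\tilde b^k$ held fixed.

\begin{lemma}\label{lem:good}
There is an event $\cE$ of probability at least $1-\delta/2$ on which:
\begin{enumerate}
\item[(a)] $\cT_hU\in\cG_h^k(U)$ for all $k$, $h$ and $U\in\cU_h^k$;
\item[(b)] bucket $(h,\ell,j)$ never holds more than $40\,m_{\ell,j}\,d(\eps_\ell)$ records.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sum}
On $\cE$, we have $\sum_{k\ge1}\sum_{h=1}^H\tilde b_h^k(z_h^k)\le CH^3\log(2H)\,d_\cF(\eta)/\eta$.
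\end{lemma}

\begin{lemma}\label{lem:value}
On $\cE$, we have $V_h^*(s)-V_h^{\pi^k}(s)\le8B_h^k(s)+\eta/2$ for all $k$, $h$ and $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We first show that, on $\cE$,
\begin{equation}\label{eq:episode}
\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)\le16B_1^k(s_1^k)+\eta\,\one[\eta>\gap_{\min}].
\end{equation}
If $\eta>\gap_{\min}$, this follows at once from Lemma~\ref{lem:value}. Suppose that $\eta\le\gap_{\min}$. On a fresh trajectory of $\pi^k$ from $s_1^k$, let $\tau$ be the first step with a positive gap, and let $\tau=\infty$ if there is none. If $\tau\le H$, then $(V_\tau^*-V_\tau^{\pi^k})(s_\tau)\ge\eta$ by \eqref{eq:pdl}. The term $\eta/2$ in Lemma~\ref{lem:value} can then be absorbed into the left side, which gives $(V_\tau^*-V_\tau^{\pi^k})(s_\tau)\le16B_\tau^k(s_\tau)$. By \eqref{eq:pdl} and the Markov property,
\[
\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)
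=\E^{\pi^k}\big[\one[\tau\le H]\,(V_\tau^*-V_\tau^{\pi^k})(s_\tau)\big]
\le16\,\E^{\pi^k}\big[\one[\tau\le H]\,B_\tau^k(s_\tau)\big]\le16B_1^k(s_1^k).
\]
This proves \eqref{eq:episode}.

Let $X_k=\sum_h\tilde b_h^k(z_h^k)\in[0,2H^2]$. Its mean, given the earlier episodes and $s_1^k$, is $B_1^k(s_1^k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
\[
\exp\Big(\frac1{2H^2}\sum_{k=1}^K\big(\tfrac12B_1^k(s_1^k)-X_k\big)\Big)
\]
is a supermartingale. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $t$ with probability at most $1/t$. Hence, with probability at least $1-\delta/2$,
\[
\sum_{k=1}^KB_1^k(s_1^k)\le2\sum_{k=1}^KX_k+4H^2\log(2/\delta)\qquad\text{for all }K.
\]
The last term is at most $4H^3d_\cF(\eta)/\eta$ for any $\eta\le H$. Combining this with \eqref{eq:episode} and Lemma~\ref{lem:sum} proves \eqref{eq:regret}.

The policy changes only after a test. By Lemma~\ref{lem:good}(b), bucket $(h,\ell,j)$ runs at most $40\,d(\eps_\ell)$ tests. If it runs a test within $K$ episodes, then $K\ge m_{\ell,j}\ge H/\eps_\ell^2$. This forces $\eps_\ell\ge1/T$. By \eqref{eq:level} below, we also have $K\ge\nu_j/\eps_\ell^2\ge H/\eps_\ell=2^\ell$. Therefore
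\[
N_{\textnormal{switch}}(K)\le40\,H\,(J+1)\,(1+\log_2K)\,d(1/T).\qedhere
\]
\end{proof}

\subsection{Supporting Lemmas: Theorem~\ref{thm:free}}\label{app:free-support}

We begin with two deterministic observations. First, if a record with width $b$ and variance bound $v$ enters bucket $(h,\ell,j)$, then
\begin{equation}\label{eq:level}
H\eps_\ell\le\min\{H^2,Hb\}\le v\le\nu_j\le2v.
\end{equation}
Second, the sets $\cG_h^k(U)$ decrease with $k$. By backward induction on $h$, so do $\cQ_h^k$, $\cW_h^k$ and $\cU_h^k$.

When a bucket is fixed, we write $\eps,\nu,m,\Gamma$ for its parameters and $d,\rho,\beta$ for $d(\eps),\rho(\eps),\beta(\eps)$.

\begin{lemma}\label{lem:proxy}
Suppose that $P_hU(z)\in I_h(z,U)$ for all $U\in\cU_h$. Then $\Var_hU(z)\le4v_h(z)$ for all $U\in\cU_h$, and
\[
v_h(z)\le H+3Hb_h(z)+\sup_{V\in\cW_{h+1}}\Var_hV(z).
\]
\end{lemma}

\begin{proof}
We omit the argument $z$. Let $V\in\cW_{h+1}$. Taking $y_1$ and $y_2$ in \eqref{eq:bv} to be the true means shows that $\hat v_h\ge\Var_hV$. Since $\Var_hV\le H^2$, also $v_h\ge\Var_hV$. The map $x\mapsto x^2/H$ is $2$-Lipschitz on $[0,H]$, so $\Var_h(V^2/H)\le4\Var_hV$. This proves the first claim.

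For any admissible $y_1$ and $y_2$, we have $Hy_2\le P_h(V^2)+Hb_h$ and
\[
y_1^2\ge(P_hV)^2+2P_hV\cdot(y_1-P_hV)\ge(P_hV)^2-2Hb_h.
\]
Thus $\hat v_h\le\sup_V\Var_hV+3Hb_h$, and the second claim follows.
\end{proof}

The next lemma defines the event $\cE$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following holds for every bucket $(h,\ell,j)$ and every initial segment $(z_i,r_i,s_i')_{i\le n}$ of its records. If $U\in\cU_h^1$ and $g\in\cF_h$ satisfy
\begin{equation}\label{eq:hyp}
|g(z_i)-\cT_hU(z_i)|\le2\eps\quad\text{and}\quad\Var_hU(z_i)\le4\nu\qquad\text{for all }i\le n,
\end{equation}
then the loss on these records satisfies
\begin{equation}\label{eq:conc}
\cL_U(g)-\cL_U(\cT_hU)\ge\frac12\sum_{i=1}^n(g-\cT_hU)^2(z_i)-\Gamma(n).
\end{equation}
\end{lemma}

\begin{proof}
Fix a bucket. By \eqref{eq:level} we may assume that $H\eps\le\nu$, since otherwise the bucket stays empty. Then $2\rho\le\eps\le\sqrt\nu$.

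\emph{Covers.} The differences of two functions in $\cF_h$ have a $2\rho$-cover of size at most $\cN(\rho)^2$. For $h<H$, every $U\in\cU_h^1$ has the form $V_f$ or $V_f^2/H$ with $f\in\cF_{h+1}$. Both maps are $2$-Lipschitz in $f$, and $\cU_H^1=\{0\}$. Hence $\cU_h^1$ has a $2\rho$-cover inside $\cV$ of size at most $2\cN(\rho)$.

\emph{A fixed pair.} Fix $\psi'$ in the first cover and $U'$ in the second. Let $\chi_k$ be the indicator of the event that step $h$ of episode $k$ is sent to our bucket, $|\psi'(z_h^k)|\le3\eps$, and $\Var_hU'(z_h^k)\le9\nu$. This event is determined before $s_{h+1}^k$ is drawn. Given the history up to that moment,
\[
Y_k=\chi_k\,\psi'(z_h^k)\big(U'(s_{h+1}^k)-P_hU'(z_h^k)\big)
\]
has mean zero and variance at most $9\nu\chi_k\psi'(z_h^k)^2$. Moreover, $|Y_k|\le3\eps H\le3\nu$. Let $\alpha=1/(36\nu)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\alpha Y_k}$ is at most $\exp(\alpha\chi_k\psi'(z_h^k)^2/4)$. By Ville's inequality, except with probability $e^{-\beta}$,
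\begin{equation}\label{eq:ville}
\sum_{k\le K}Y_k\le\frac14\sum_{k\le K}\chi_k\psi'(z_h^k)^2+36\nu\beta\qquad\text{for all }K.
\end{equation}
We have $2\cN(\rho)^3e^{-\beta}=\delta/(4H^2(\ell+1)^2)$ and $J+1\le H$. So \eqref{eq:ville} holds for all pairs and all buckets, except with probability at most $(\delta/4)\sum_{\ell\ge0}(\ell+1)^{-2}\le\delta/2$.

\emph{Rounding.} Let $U$ and $g$ satisfy \eqref{eq:hyp}, and put $\psi=g-\cT_hU$. By Assumption~\ref{as:free}, $\psi$ is a difference of two functions in $\cF_h$. Choose $\psi'$ and $U'$ in the covers within $2\rho$ of $\psi$ and $U$. For every $i\le n$,
\[
|\psi'(z_i)|\le2\eps+2\rho\le3\eps,\qquad\sqrt{\Var_hU'(z_i)}\le2\sqrt\nu+2\rho\le3\sqrt\nu.
\]
Thus $\chi_k=1$ for each of the $n$ records. Put $\xi_i=U(s_i')-P_hU(z_i)$, and define $\xi_i'$ from $U'$ in the same way. Then
\[
|\psi(z_i)\xi_i-\psi'(z_i)\xi_i'|\le2\eps\cdot4\rho+2\rho H\le10H\rho,\qquad
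\psi'(z_i)^2\le\psi(z_i)^2+10H\rho.
\]
Applying \eqref{eq:ville} at the episode of the $n$-th record gives
\[
2\sum_{i\le n}\psi(z_i)\xi_i\le\frac12\sum_{i\le n}\psi(z_i)^2+72\nu\beta+25nH\rho\le\frac12\sum_{i\le n}\psi(z_i)^2+\Gamma(n).
\]
Finally, $\cL_U(g)-\cL_U(\cT_hU)=\sum_i\psi(z_i)^2-2\sum_i\psi(z_i)\xi_i$, which yields \eqref{eq:conc}.
\end{proof}

We also need the counting argument of \citet{russo2013}, in the following form.

\begin{lemma}\label{lem:eluder}
Let $x_1,\dots,x_n$ be points and let $A\ge0$. Suppose that for each $t$ there are $g,g'\in\cF$ with $|g(x_t)-g'(x_t)|>\eps$ and $\sum_{i<t}(g-g')^2(x_i)\le A\eps^2$. Then $n\le(A+1)\dim_E(\cF,\eps)$.
\end{lemma}

\begin{proof}
Distribute the points, in order, among $\lfloor A\rfloor+1$ lists. When $x_t$ arrives, its pair $g,g'$ satisfies $\sum(g-g')^2\le\eps^2$ on at least one list. Append $x_t$ to such a list. Each point is then $\eps$-independent of the earlier points in its list, so no list is longer than $\dim_E(\cF,\eps)$.
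\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\cE$ be the event of Lemma~\ref{lem:conc}.

(a) We use induction on $k$. The case $k=1$ is Assumption~\ref{as:free}. Suppose that the claim holds up to episode $k$, and consider a test at the end of that episode, on a bucket of step $h$ with $n$ records. Take $U\in\cU_h^k$ and $g\in\cG_h^k(U)$. By monotonicity, in the episode of each record the target $U$ was active, and its confidence set contained both $g$ and $\cT_hU$. The bucketing rule and Lemma~\ref{lem:proxy} therefore give \eqref{eq:hyp}. By \eqref{eq:conc}, $\cL_U(\cT_hU)\le\cL_U(g)+\Gamma(n)$ for every such $g$, so $\cT_hU$ survives the test. Since $\cU_h^{k+1}\subseteq\cU_h^k$, the induction is complete.

Every survivor $g$ of this test has $\cL_U(g)\le\cL_U(\cT_hU)+\Gamma(n)$. A second use of \eqref{eq:conc} shows that
\begin{equation}\label{eq:survive}
\sum_{i\le n}(g-\cT_hU)^2(z_i)\le4\Gamma(n).
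\end{equation}

(b) Suppose that a bucket holds $n$ records at some time, and let $t\le n$. The $t$-th record had width greater than $\eps$. So in its episode there were an active target $U$ and functions $g,g'\in\cG_h(U)$ with $|g(z_t)-g'(z_t)|>\eps$. Let $n'$ be the largest multiple of $m$ that is less than $t$. If $n'>0$, then $U$ was active at the test of size $n'$, and both functions survived it. By \eqref{eq:survive}, $\sum_{i\le n'}(g-g')^2(z_i)\le16\Gamma(n')$. For each of the at most $m-1$ indices with $n'<i<t$, monotonicity gives $|g(z_i)-g'(z_i)|\le2\eps$. Altogether,
\[
\sum_{i<t}(g-g')^2(z_i)\le16\Gamma(n)+4(m-1)\eps^2=\Big(20m-4+\frac n{2d}\Big)\eps^2.
\]
Lemma~\ref{lem:eluder} gives $n\le20md+n/2$, that is, $n\le40md$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Suppose that $\tilde b_h^k(z_h^k)>0$, and let $(h,\ell,j)$ be the bucket of this record. By \eqref{eq:level}, $2\eps_\ell\ge b_h^k(z_h^k)>\lambda v_h^k(z_h^k)\ge\lambda\nu_j/2$. Hence
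\begin{equation}\label{eq:large}
\eps_\ell>\frac{\lambda\nu_j}4\ge\frac{\eta}{192H}.
\end{equation}
The functions $d$ and $\beta$ are non-increasing, so $d(\eps_\ell)\beta(\eps_\ell)\le d_\cF(\eta)$. Also $\nu_j\ge\eps_\ell^2$ and $\beta(\eps_\ell)\ge1$, so $m_{\ell,j}\le73\nu_j\beta(\eps_\ell)/\eps_\ell^2$. By Lemma~\ref{lem:good}(b), the widths in this bucket sum to at most
\[
2\eps_\ell\cdot40\,m_{\ell,j}\,d(\eps_\ell)\le5840\,d_\cF(\eta)\,\frac{\nu_j}{\eps_\ell}.
\]
For fixed $j$, the sum of $\nu_j/\eps_\ell$ over the levels that satisfy \eqref{eq:large} is geometric and is at most $8/\lambda$. There are $H(J+1)$ pairs $(h,j)$, and $1/\lambda=48H^2/\eta$. The lemma follows.
\end{proof}

The last ingredient is a form of the law of total variance.

\begin{lemma}\label{lem:ltv}
Let $W_1,\dots,W_{H+1}\in\cV$ satisfy $P_hW_{h+1}(s,a)\le W_h(s)$ for all $h,s,a$. Then $\E^\pi[\sum_{i=h}^H\Var_iW_{i+1}(z_i)\mid s_h=s]\le H^2$ for all $\pi$, $h$ and $s$.
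\end{lemma}

\begin{proof}
Since $H-P_iW_{i+1}(z_i)\ge H-W_i(s_i)\ge0$, we have
\[
\Var_iW_{i+1}(z_i)\le P_i\big((H-W_{i+1})^2\big)(z_i)-(H-W_i(s_i))^2.
\]
The right side telescopes in expectation to at most $H^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Fix $k$ and omit it from the notation. We have $V_{H+1}^*\in\cW_{H+1}$. If $V_{h+1}^*\in\cW_{h+1}$, then Lemma~\ref{lem:good}(a) gives $Q_h^*\in\cG_h(V_{h+1}^*)\subseteq\cQ_h$, so $V_h^*\in\cW_h$. Thus $V_h^*\in\cW_h$ for all $h$. Define, pointwise,
\[
\overline V_h=\sup_{V\in\cW_h}V,\qquad
\underline V_h=\min\Big\{V_h^\pi,\ \inf_{V\in\cW_h}V\Big\},\qquad
w_h=\overline V_h-\underline V_h.
\]
Then $0\le w_h\le H$, $w_{H+1}=0$, and $V_h^*-V_h^\pi\le w_h$. Also $|V-V_h^*|\le w_h$ for every $V\in\cW_h$.

\emph{A recursion for $w_h$.} Fix $s$ and let $z=(s,\pi_h(s))$. Each $f\in\cQ_h$ lies in $\cG_h(V)$ for some $V\in\cW_{h+1}$, and this set also contains $\cT_hV$. Therefore
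\[
\cT_h\underline V_{h+1}(z)-b_h(z)\le f(z)\le\cT_h\overline V_{h+1}(z)+b_h(z).
\]
By the choice of $\pi_h$, we have $\overline V_h(s)\le\sup_{f\in\cQ_h}f(z)\le\cT_h\overline V_{h+1}(z)+b_h(z)$. In the other direction, $V_f(s)\ge\min\{H,f(z)\}$ and $\cT_h\underline V_{h+1}(z)\le V_h^\pi(s)\le H$. Hence $\underline V_h(s)\ge\cT_h\underline V_{h+1}(z)-b_h(z)$. Subtracting,
\begin{equation}\label{eq:rec}
w_h(s)\le P_hw_{h+1}(z)+2b_h(z).
\end{equation}

\emph{A bound on $b_h$.} For $V\in\cW_{h+1}$,
\[
\Var_hV\le2\Var_hV_{h+1}^*+2P_h(w_{h+1}^2)\le2\Var_hV_{h+1}^*+2HP_hw_{h+1}.
\]
By the definition of $\tilde b_h$ and Lemma~\ref{lem:proxy},
\[
b_h\le\tilde b_h+\lambda v_h\le\tilde b_h+\lambda\big(H+3Hb_h+2\Var_hV_{h+1}^*+2HP_hw_{h+1}\big).
\]
Since $3\lambda H\le1/2$, we can move the term in $b_h$ to the left at the cost of a factor of $2$. Substituting the result into \eqref{eq:rec} gives
\[
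w_h(s)\le(1+8\lambda H)\,P_hw_{h+1}(z)+4\tilde b_h(z)+4\lambda\big(H+2\Var_hV_{h+1}^*(z)\big).
\]
Because $\eta\le1$, we have $(1+8\lambda H)^H\le e^{\eta/6}\le2$. This is the only step of the proof of Theorem~\ref{thm:free} that needs more than $\eta\le H$. Unrolling the recursion and applying Lemma~\ref{lem:ltv} to $V^*$, we obtain
\[
w_h(s)\le8B_h(s)+8\lambda(H^2+2H^2)=8B_h(s)+\eta/2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:based}}\label{app:based}

Fix $\eta\in(0,H]$, and define $\lambda$, $\tilde b_h^k$ and $B_h^k$ as in Appendix~\ref{app:free}. Let $g_h^*\in\cF_h$ be the function $(z,U)\mapsto P_hU(z)$. All candidate kernels are probability kernels, so $0\le\overline V_h^k\le H-h+1$ and all targets lie in $\cV$.

\begin{lemma}\label{lem:good-based}
There is an event $\cE$ of probability at least $1-\delta/2$ on which $g_h^*\in\cG_h^k$ for all $k$ and $h$, and bucket $(h,\ell,j)$ never holds more than $40\,m_{\ell,j}\,d(\eps_\ell)$ records.
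\end{lemma}

\begin{lemma}\label{lem:value-based}
On $\cE$, we have $V_h^*(s)-V_h^{\pi^k}(s)\le8B_h^k(s)+\eta/2$ for all $k$, $h$ and $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:based}]
The proof of Lemma~\ref{lem:sum} uses only \eqref{eq:level} and the bound on the bucket sizes, so that lemma holds here. The proof of Theorem~\ref{thm:free} then applies word for word, with Lemmas~\ref{lem:good-based} and~\ref{lem:value-based} in place of Lemmas~\ref{lem:good} and~\ref{lem:value}.
\end{proof}

\subsection{Supporting Lemmas: Theorem~\ref{thm:based}}

\begin{proof}[Proof of Lemma~\ref{lem:good-based}]
Fix a bucket of step $h$ with $H\eps\le\nu$. Let $U_h^k$ be the target chosen at step $h$ of episode $k$, and put $x_h^k=(z_h^k,U_h^k)$. This input is determined before $s_{h+1}^k$ is drawn, so no cover of the targets is needed. For $\psi'$ in a $\rho$-cover of $\cF_h-g_h^*$, define
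\[
Y_k=\chi_k\,\psi'(x_h^k)\big(U_h^k(s_{h+1}^k)-g_h^*(x_h^k)\big).
\]
Here $\chi_k$ indicates that the record is sent to this bucket, $|\psi'(x_h^k)|\le3\eps$, and $\Var_hU_h^k(z_h^k)\le9\nu$. The bounds on the range and variance of $Y_k$ are those in the proof of Lemma~\ref{lem:conc}, and the union bound is over fewer functions. Hence \eqref{eq:ville}, with $x_h^k$ in place of $z_h^k$, holds for all $\psi'$ and all buckets on an event $\cE$ of probability at least $1-\delta/2$.

Write $x_i=(z_i,U_i)$ for the inputs in the bucket. The rounding step of that proof, now with $\xi_i'=\xi_i$, gives
\begin{equation}\label{eq:conc-based}
\cL(g)-\cL(g_h^*)\ge\frac12\sum_{i\le n}(g-g_h^*)^2(x_i)-\Gamma(n)
\end{equation}
whenever $|g(x_i)-g_h^*(x_i)|\le2\eps$ and $\Var_hU_i(z_i)\le4\nu$ for all $i\le n$.

Suppose that $g_h^*\in\cG_h^k$, and that the bucket is tested at the end of episode $k$. Every $g\in\cG_h^k$ lay in the confidence set, together with $g_h^*$, when each record was collected. So the first condition holds by the bucketing rule, and the second holds by Lemma~\ref{lem:proxy}. By \eqref{eq:conc-based}, $g_h^*$ survives, and every survivor satisfies $\sum_{i\le n}(g-g_h^*)^2(x_i)\le4\Gamma(n)$. The first claim follows by induction.

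Now suppose that the bucket holds $n$ records, and let $t\le n$. The target $U_t$ attains the width, so some $g,g'$ in the confidence set of that episode have $|g(x_t)-g'(x_t)|>\eps$. Both functions survived all earlier tests. They also differ by at most $2\eps$ on each of the fewer than $m$ earlier records that had not been tested yet. Thus $\sum_{i<t}(g-g')^2(x_i)\le16\Gamma(n)+4(m-1)\eps^2$, and Lemma~\ref{lem:eluder} gives $n\le40md$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value-based}]
We omit $k$. Since $g_h^*\in\cG_h$,
\[
\cT_h\overline V_{h+1}\le\overline Q_h\le\cT_h\overline V_{h+1}+b_h.
\]
The left inequality gives $\overline V_h\ge V_h^*$ by backward induction, and it shows that $\overline V$ satisfies the hypothesis of Lemma~\ref{lem:ltv}. The right inequality gives
\[
\overline V_h(s)-V_h^\pi(s)\le\E^\pi\Big[\sum_{i=h}^Hb_i(z_i)\,\Big|\,s_h=s\Big].
\]
By Lemma~\ref{lem:proxy}, $b_i\le\tilde b_i+\lambda(H+3Hb_i+\Var_i\overline V_{i+1})$. Since $3\lambda H\le1/2$, it follows that $b_i\le2\tilde b_i+2\lambda(H+\Var_i\overline V_{i+1})$. Lemma~\ref{lem:ltv} now yields
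\[
V_h^*(s)-V_h^\pi(s)\le2B_h(s)+4\lambda H^2=2B_h(s)+\eta/12.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first describe a bandit problem. It restricts the product action set used for sparse linear bandits \citep[Chapter~24]{lattimore2020} to a code.

Let $p\ge20$ and $M\ge1$ be integers, and put $q=2^p$ and $L=Mp$. A \emph{cell} is an element of $[2L]\times[q]$. We identify a word $a\in[q]^{2L}$ with its set of $2L$ cells $(i,a_i)$. A given word shares $L$ or more cells with at most $\binom{2L}{L}q^L\le(4q)^L$ words. The greedy (Gilbert--Varshamov) construction therefore gives a code $\cC\subseteq[q]^{2L}$ with
\begin{equation}\label{eq:code}
|\cC|\ge(q/4)^L,\qquad|a\cap a'|<L\quad\text{for all distinct }a,a'\in\cC.
\end{equation}
Fix $\gamma\in(0,1/8]$. In the bandit problem with parameter $\theta\in\cC$, the arms are the words of $\cC$, and arm $a$ returns a Bernoulli variable with mean
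\[
\mu_\theta(a)=\frac12+\gamma\,\frac{|a\cap\theta|}{2L}.
\]

\begin{lemma}\label{lem:bandit}
Let $n_0=\lfloor LM/\gamma^2\rfloor$ and $n=2^{-19}q\,n_0$. If $\theta$ is uniform on $\cC$, then every deterministic algorithm pulls arms other than $\theta$ at least $n/4$ times in expectation during its first $n$ rounds.
\end{lemma}

The proof is in Appendix~\ref{app:lower-support}. To embed this problem in an MDP we use a waiting state, as \citet{domingues2021} do in the tabular case.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p$ be the largest integer such that $2Lq+3=Mp\,2^{p+1}+3\le D$. Since $D\ge2^{26}M$, we have $p\ge20$. By maximality, $2Lq\ge(D-3)/3$. Set $\gamma=8\Delta/H\le1/8$, $H_0=\lfloor H/2\rfloor$ and $\Lambda=\{2,\dots,H_0+1\}$.

\emph{The family.} The states are $\mathsf w,\mathsf x,+,-$, the initial state is $\mathsf w$, and $\cA=\cC$. The reward is $1$ at $+$ and $0$ elsewhere. A member of the family is indexed by $(\theta_h)_{h\in\Lambda}\in\cC^\Lambda$ and has the following transitions.
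\begin{itemize}
\item The states $+$ and $-$ are absorbing.
\item At a step $h\le H_0$, the state $\mathsf w$ moves to $\mathsf x$ with probability $1/(H_0-h+1)$, whatever the action. In all other cases it stays at $\mathsf w$.
\item At a step $h\in\Lambda$, action $a$ moves $\mathsf x$ to $+$ with probability $\mu_{\theta_h}(a)$. In all other cases $\mathsf x$ moves to $-$.
\end{itemize}
Each episode visits $\mathsf x$ exactly once, at a step that is uniform on $\Lambda$ and does not depend on the actions. The only positive gaps are
\[
\gap_h(\mathsf x,a)=\gamma(H-h)\Big(1-\frac{|a\cap\theta_h|}{2L}\Big),\qquad h\in\Lambda,\ a\ne\theta_h.
\]
For $h\in\Lambda$ we have $H/4\le H-h\le H$. By \eqref{eq:code}, all of these gaps lie in $[\Delta,8\Delta]$.

\emph{Property 1.} Use one feature coordinate for each cell and one for each of $\mathsf w,+,-$. Let $\phi(\mathsf x,a)$ be the uniform probability vector on the cells of $a$. At each of the other three states, let $\phi$ be the unit vector of that state. For $h\in\Lambda$, attach to a cell $\kappa$ the distribution on $\{+,-\}$ that gives mass $\frac12+\gamma\one[\kappa\in\theta_h]$ to $+$. For $h\notin\Lambda$, attach the point mass at $-$. Attach to each remaining coordinate the transition law of its state. This is a linear MDP of dimension $2Lq+3$ with linear rewards.

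For the mixture representation, let $P^{(0)}$ be the kernel that sends $\mathsf x$ to $-$ and fixes the other states. Add one signed kernel that equals $\delta_{\mathsf x}-\delta_{\mathsf w}$ at $\mathsf w$ and vanishes elsewhere. For each cell $\kappa$, add a signed kernel that equals $\one[\kappa\in a](\delta_+-\delta_-)/(2L)$ at $(\mathsf x,a)$ and vanishes elsewhere. Here $\delta_s$ is the point mass at $s$. These $2Lq+2$ kernels span every $P_h$.

\emph{Property 2.} Let $\cP_h$ consist of the at most $|\cC|$ kernels that occur at step $h$. In the model-free setting, take $\cF_h=\{r_h+PV:P\in\cP_h,\ V\in[0,H]^4\}$. In both settings $\cN(\eps)\le|\cC|(1+H/\eps)^4$, and $\log_2|\cC|\le2Lp=2Mp^2\le2M\log_2^2D$. The bound on $d(\eps)$ follows from Property~1 and Lemma~\ref{lem:linear}.

\emph{Property 3.} The number $n$ in Lemma~\ref{lem:bandit} satisfies
\[
c\,\frac{H^2DM}{\Delta^2}\le n\le\frac{H^2DM}{8\Delta^2}.
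\]
Draw the $\theta_h$ independently and uniformly from $\cC$, and fix $h\in\Lambda$. The number of episodes that visit $\mathsf x$ at step $h$ is binomial with mean $K/H_0\ge8n$. By Chebyshev's inequality, it is at least $n$ with probability at least $1/2$.

Generate each transition out of $\mathsf x$ from its own independent uniform variable. Condition on the learner's random seed, on the step at which each episode visits $\mathsf x$, on $(\theta_{h'})_{h'\ne h}$, and on the uniform variables used at steps other than $h$. Then $\theta_h$ is still uniform. The learner's actions at state $\mathsf x$ and step $h$ are deterministic functions of its earlier outcomes at that state and step. If there are at least $n$ such visits, Lemma~\ref{lem:bandit} shows that at least $n/4$ of these actions are sub-optimal in expectation. We sum over $h\in\Lambda$ and use \eqref{eq:pdl}. Averaged over the family,
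\[
\E[\reg(K)]\ge H_0\cdot\frac12\cdot\frac n4\cdot\Delta\ge c\,\frac{H^3DM}{\Delta}.
\]
Some member of the family attains at least the average.
\end{proof}

\subsection{Supporting Lemmas: Theorem~\ref{thm:lower}}\label{app:lower-support}

We compare the law of the observations with a family of reference laws that is much smaller than the code, in the spirit of \citet{yang1999}. The reference laws are built by Maurey's sampling method \citep{pisier1981}.

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Let $a_t$ be the arm pulled in round $t$. It is a function of the earlier outcomes. For a binary string $y$, let $\mathbb P_\theta(y)$ be the probability that the outcomes begin with $y$.

\emph{Heavy cells.} A cell is \emph{heavy after round $t$} if it belongs to at least $n_0$ of the arms $a_1,\dots,a_t$. Let $O_t$ be the set of cells that are heavy after round $t-1$. List the cells as $\kappa_1,\kappa_2,\dots$ in the order in which they become heavy, breaking ties by a fixed rule. Each arm has $2L$ cells, so after $n$ rounds the list has at most
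\[
G=2Ln/n_0=2^{-18}qL
\]
entries. Let $Y_\theta$ be the set of outcome strings $y$, of any length $t\le n$, such that round $t$ is the first round after which at least $L$ cells of $\theta$ are heavy. We will show that
\begin{equation}\label{eq:goal}
\frac1{|\cC|}\sum_{\theta\in\cC}\sum_{y\in Y_\theta}\mathbb P_\theta(y)\le\frac12.
\end{equation}
This implies the lemma. Indeed, if $\theta$ is pulled $n_0$ times in the first $n$ rounds, then all its cells become heavy, and the outcomes begin with a string in $Y_\theta$. By \eqref{eq:goal}, with probability at least $1/2$ this does not happen. In that case more than $n-n_0\ge n/2$ pulls go to other arms.

\emph{Reference laws.} Let $R\subseteq[G]$ have size $L$, and let $u=\{u_1,\dots,u_M\}$ be a multiset of cells. Define a law $\mathbb Q_{R,u}$ on outcome sequences by letting the conditional probability of a one in round $t$ be
\[
\hat\mu_t=\frac12+\frac\gamma{2L}\,\big|\{i\in R:\ i\le|O_t|,\ \kappa_i\in a_t\}\big|+\frac\gamma M\sum_{i=1}^M\one[u_i\in a_t\setminus O_t].
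\]
This is a function of the earlier outcomes that does not involve $\theta$. It lies in $[1/2,3/4]$.

\emph{Comparison.} Fix $\theta$ and a string $y\in Y_\theta$ of length $\tau$. This fixes $a_t$ and $O_t$ for $t\le\tau$. Let $R=R(\theta,y)$ be the set of positions, in the list $\kappa_1,\kappa_2,\dots$, of the first $L$ entries that belong to $\theta$. For $t\le\tau$, fewer than $L$ cells of $\theta$ lie in $O_t$. These cells are therefore exactly the $\kappa_i$ with $i\in R$ and $i\le|O_t|$.

Now draw $u_1,\dots,u_M$ independently and uniformly from the $2L$ cells of $\theta$. For $t\le\tau$,
\[
\E_u[\hat\mu_t]=\frac12+\gamma\,\frac{|a_t\cap\theta\cap O_t|}{2L}+\gamma\,\frac{|(a_t\cap\theta)\setminus O_t|}{2L}=\mu_\theta(a_t),
\qquad
\operatorname{Var}_u(\hat\mu_t)\le\frac{\gamma^2}M\cdot\frac{|(a_t\cap\theta)\setminus O_t|}{2L}.
\]
Each cell lies in $a_t\setminus O_t$ for at most $n_0$ values of $t$. Hence $\sum_{t\le\tau}\operatorname{Var}_u(\hat\mu_t)\le\gamma^2n_0/M\le L$. On $[1/2,3/4]$, the second derivatives of $\log x$ and $\log(1-x)$ are at least $-16$. A second-order Taylor expansion around $\mu_\theta(a_t)$ gives
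\[
\E_u[\log\mathbb Q_{R,u}(y)]\ge\log\mathbb P_\theta(y)-8\sum_{t\le\tau}\operatorname{Var}_u(\hat\mu_t)\ge\log\mathbb P_\theta(y)-8L.
\]
Some multiset attains at least this average. Therefore
\begin{equation}\label{eq:compare}
\mathbb P_\theta(y)\le e^{8L}\sum_u\mathbb Q_{R(\theta,y),u}(y),
\end{equation}
where the sum is over all multisets of $M$ cells.

\emph{Counting.} The pair $(R(\theta,y),y)$ determines $L$ cells of $\theta$, so by \eqref{eq:code} it determines $\theta$. Thus the map $(\theta,y)\mapsto(R(\theta,y),y)$ is injective. For a fixed $R$, every string $y$ that is paired with $R$ ends in the round in which entry number $\max R$ joins the list. These strings form a prefix-free set, so their total probability under $\mathbb Q_{R,u}$ is at most one. Summing \eqref{eq:compare} gives
\[
\sum_{\theta\in\cC}\sum_{y\in Y_\theta}\mathbb P_\theta(y)\le e^{8L}\binom GL\binom{2Lq+M-1}M.
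\]
The first binomial coefficient is at most $(2^{-18}eq)^L$. The second is at most $(e(2pq+1))^M\le q^{2M}=4^L$. Dividing by $|\cC|\ge(q/4)^L$ bounds the left side of \eqref{eq:goal} by $(e^9/2^{14})^L$. Since $e^9<2^{13}$, this is at most $1/2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

\begin{lemma}\label{lem:linear}
Suppose that each $\cF_h$ consists of $[0,H+1]$-valued functions and lies in an affine space of dimension at most $D$. Then $d(\eps)$ and $\log\cN(\eps)$ are both at most $CD\log(2DH/\eps)$ for all $\eps\le H$.
\end{lemma}

\begin{proof}
Subtract a fixed member of $\cF_h$ from the class, which changes neither quantity. The class now lies in the $\|\cdot\|_\infty$-ball of radius $2H$ in a space of bounded functions of dimension at most $D$. The volume argument gives $\cN(\eps)\le(1+4H/\eps)^D$.

By John's theorem, this space has a Euclidean norm with $\|f\|_\infty\le\|f\|_2\le\sqrt D\|f\|_\infty$. In an orthonormal basis, the members of the class have the form $\langle\theta,\varphi(\cdot)\rangle$ with $\|\varphi\|_2\le1$ and $\|\theta\|_2\le S=2H\sqrt D$. \citet{russo2013} show that such a class has $\eps$-eluder dimension $O(D\log(2+S/\eps))$.
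\end{proof}

For a linear MDP, let $\cF_h$ be the set of $[0,H+1]$-valued functions of the form $\langle w,\phi\rangle$, or of the form $r_h+\langle w,\phi\rangle$ if the rewards are known. For a linear mixture MDP, let $\cP_h$ be the set of probability kernels in the given span. In each case the corresponding assumption holds and Lemma~\ref{lem:linear} applies.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Put $\iota=\log(DH/\Delta)$, and apply Theorem~\ref{thm:free} with $\eta=\Delta$ and $\delta=1/T$. Lemma~\ref{lem:linear} gives $d_\cF(\Delta)\le CD\iota\,(D\iota+\log K)$, and $\log(2H)\le\iota$. The failure event adds at most $\delta T=1$ to the expected regret. This proves the upper bound.

For the lower bound we use the following theorem of \citet{zhang2026}. If $D\ge7$, $H\ge8$, $0<\Delta\le H/4$ and $K\ge(DH^3/\Delta^2)^2$, then every algorithm has expected regret at least $cDH^3\log K/\Delta$ on some linear MDP of dimension $D$ with minimum gap $\Delta$. For $D<2^{26}$, this already gives the claim, with a smaller constant. For $D\ge2^{26}$, apply Theorem~\ref{thm:lower} with $M=\lfloor2^{-26}D\rfloor$, padding the features with zeros. Its condition on $K$ holds, and it gives $\mathfrak R\ge cH^3D^2/\Delta$. The larger of the two lower bounds is at least half of their sum.
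\end{proof}

\end{document}
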